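\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cN}{\mathcal N}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\fd}{\mathsf{fd}}
\newcommand{\Esc}{\mathcal E_{\sf sc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\title{Every Diffusion Prior Admits Efficient Posterior Sampling\\ Just Above Its Frobenius Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

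\begin{abstract}
Lee, Xu and Chi showed that a diffusion model of the Bernoulli--Gaussian prior gives a polynomial-time posterior sampler from a near-optimal number of linear measurements, and asked about other low-dimensional priors. We prove a guarantee for every bounded prior in terms of one statistic of the unconditional model: the squared Frobenius norm of the denoiser's Jacobian on typical noisy inputs. We call it the Frobenius dimension. Suppose the number of Gaussian measurements is at least this dimension times an arbitrarily small fixed power of the problem size. Then a particle method samples the posterior in total variation, and approximates the marginal likelihood, in polynomial time. It uses only score evaluations and tolerates an inverse-polynomial training error. No product structure, log-concavity or Lipschitz bound on the denoiser is assumed. Up to subpolynomial factors, the Frobenius dimension is at most the number of degrees of freedom for sparse, log-concave, ferromagnetic and low-rank priors, and for mixtures of polynomially many of them. In particular, $rd^{1+\alpha}$ measurements suffice for every orthogonally invariant prior on symmetric $d\times d$ matrices of rank $r\le d^{1/7}$, even at the spectral phase transition.
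\end{abstract}

\noindent\textbf{Keywords:} diffusion models, posterior sampling, compressed sensing, low-rank matrices

\tableofcontents

\section{Introduction}

A diffusion model describes a distribution through its denoisers at all noise levels. Accurate denoisers are enough to sample the distribution in polynomial time, whatever its shape \cite{CCL}. In imaging, the same model is also used as a prior, and one wants samples conditioned on a few linear measurements. No comparably general guarantee is available for this second task.

\subsection{Diffusion models as general priors}

Statistically, the shape of the prior matters little. A posterior sample recovers the signal once the number of Gaussian measurements exceeds the metric entropy of the prior \cite{JKDP}. Computationally, posterior sampling can be intractable even when the scores are easy to evaluate \cite{GJPPX,BH}.

Lee, Xu and Chi \cite{LXC} reconciled the two sides for sparse signals. Their annealed Langevin sampler draws from the Bernoulli--Gaussian posterior in polynomial time, from a number of measurements nearly linear in the sparsity. The proof relies on independent coordinates and on a covariance bound for all linear tilts, and they pose the extension to broader low-dimensional priors as an open direction. Uniform covariance bounds already fail for two well-separated modes, because the denoiser is very steep between them. This raises the question of which property of a general diffusion model makes its posterior tractable from few measurements.

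\subsection{Our contribution}

Let $X\in\R^n$ be drawn from any prior with $\|X\|\le R$, and observe $y=AX+\sigma\zeta$, where $A$ is an $m\times n$ Gaussian matrix. Let $D_t$ be the optimal denoiser of $X_t=X+\sqrt t\,\xi$. The \emph{Frobenius dimension} of the prior is the largest size, over $t$, of
\[
 \|\nabla D_t(X_t)\|_{\rm F}^2,
\]
measured by a moment of fixed order. Write $\Gamma$ for the largest of $m$, $n$, $R/\sigma$ and $1/\varepsilon$, and fix $\alpha>0$. The main results are as follows.
\begin{itemize}
\item If $m\gtrsim\Gamma^\alpha\times(\text{Frobenius dimension})$, then $\mathrm{poly}(\Gamma)$ score evaluations suffice to sample the posterior within total variation $\varepsilon$, after a final denoising step. The same run gives the marginal likelihood within relative error $\varepsilon$ (Theorem~\ref{thm:main}).
\item The Frobenius dimension is subadditive under products and almost preserved by mixtures with polynomially many components. It is nearly linear in the number of degrees of freedom for sparse, log-concave and ferromagnetic priors (Theorem~\ref{thm:calculus}).
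\item Every orthogonally invariant prior on symmetric $d\times d$ matrices of rank at most $r\le d^{1/7}$ has Frobenius dimension at most $rd^{1+o(1)}$ (Theorem~\ref{thm:lowrank}). This holds although the operator norm of $\nabla D_t$ diverges, on typical inputs, at the critical noise level.
\end{itemize}
The generality has a cost. The design must be Gaussian, the overhead is $\Gamma^\alpha$ rather than polylogarithmic, and the degree of the running time is of order $1/\alpha$. For the Bernoulli--Gaussian prior itself, the bounds of \cite{LXC} remain sharper.

\subsection{Related works}

Polynomial-time posterior samplers are known for spike-and-slab priors \cite{KSTZ,LXC}, for log-concave priors or locally log-concave priors with an additional direct observation \cite{XGP}, and under a susceptibility bound \cite{BH}. Recovery with low-rank Gaussian mixture priors is studied in \cite{LT}. For low-rank matrix sensing, Moitra and Risteski \cite{MR} sample the posterior when the signal-to-noise ratio is a large polynomial in the dimension. Stochastic localization has been combined with approximate message passing for linear models with i.i.d.\ priors \cite{CYL} and for spherical spin glasses \cite{HMP}. A practical estimator of the marginal likelihood of a diffusion prior appears in \cite{WB}.

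The proof borrows three ideas. Steering diffusion particles by look-ahead weights is the approach of \cite{WTNBC}, and Golowich et al.\ \cite{GCR} show that such methods succeed under a coverage condition on the weights. Lemma~\ref{lem:branch} is a variant of their result, and the work here is to construct weights that satisfy the condition. The construction resembles denoiser-based message passing \cite{MMB}, and we analyze it by Bolthausen's Gaussian conditioning \cite{B14,B19}. Finally, Lemma~\ref{lem:rows} adapts the fixed-overlap Guerra interpolation of El Alaoui and Krzakala \cite{EK} to a negatively spiked covariance model, in a form that gives tail bounds.

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\|\cdot\|_{L^q}$ for the norm of a random variable. The projections onto a subspace $V$ and its complement are $P_V$ and $P_V^\perp$. The density of $\cN(0,hI)$ is $\varphi_h$, and $\mathcal L(\cdot)$ denotes a law. Constants may change from line to line, and $C_q$ depends only on $q$.

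\section{Problem formulation}

The signal $X\in\R^n$ has law $p_\star$, supported in the ball of radius $R$. We observe $A$ and
\begin{equation}\label{eq:model}
 y=AX+\sigma\zeta,\qquad A_{ij}\overset{\rm iid}{\sim}\cN(0,1/m),\qquad \zeta\sim\cN(0,I_m),
\end{equation}
where $X,A,\zeta$ are independent and $\sigma>0$ is known. Given a target accuracy $\varepsilon\in(0,1)$, fix an integer
\[
 \Gamma\ge\max\{m,\,n,\,R/\sigma,\,1/\varepsilon\}.
\]

\paragraph{The diffusion prior.} Let $X_t=X+\sqrt t\,\xi$ with $\xi$ an independent standard Gaussian, and let $p_t$ be its density. The optimal denoiser satisfies
\[
 D_t(x):=\E[X\mid X_t=x]=x+t\nabla\log p_t(x),\qquad \nabla D_t(x)=t^{-1}\Cov(X\mid X_t=x).
\]
The prior is available only through score estimates $\widehat s_t$, or equivalently through $\widehat D_t(x)=x+t\widehat s_t(x)$.

\begin{definition}[Frobenius dimension]
For $q\ge1$, set
\[
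 \fd_q(p_\star):=\max\Bigl\{1,\ \sup_{t>0}\bigl\|\,\|\nabla D_t(X_t)\|_{\rm F}^2\,\bigr\|_{L^q}\Bigr\}.
\]
\end{definition}

If $\nabla D_t$ is a projection of rank $k$, its squared Frobenius norm is $k$. The definition involves only the inputs on which a denoiser is trained, and it is invariant under dilations and isometric embeddings. The proof needs only the following weaker property. It constrains the Jacobian only at and below the scale of the measurement noise, and it allows approximately low-dimensional priors.

\begin{definition}[Regular prior]\label{def:regular}
For $K,q\ge1$, the prior is \emph{$(K,q)$-regular at noise level $\sigma$} if
\begin{align*}
 \bigl\|\,\|X-D_t(X_t)\|^2\,\bigr\|_{L^q}&\le K\max\{t,\sigma^2\} &&\text{for all }t>0,\\
 \bigl\|\,\|\Cov(X\mid X_t)\|_{\rm F}^2\,\bigr\|_{L^q}&\le K\sigma^4 &&\text{for }0<t\le4\sigma^2.
\end{align*}
\end{definition}

\paragraph{Goal.} We want to sample $\mathcal L(X\mid A,y)$, and to approximate the marginal likelihood $p(y\mid A)$, in time polynomial in $\Gamma$ when $m$ is almost linear in $K$.

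\section{Diffusion-based inverse solver}\label{sec:solver}

Rescale so that $\sigma=1$. By appending zero coordinates to $X$ and fresh Gaussian columns to $A$, we may also assume $n=\Gamma$. Fix $\alpha\in(0,1]$ and a large integer $C_1=C_1(\alpha)$, and set
\[
 J=2\lceil9/\alpha\rceil+1,\quad T=\Gamma^7,\quad \Delta=\Gamma^{-2},\quad N=T/\Delta,\quad h=\Gamma^{-C_1},\quad N_0=\Gamma^{C_1}.
\]

\paragraph{Unconditional chain.} We index the diffusion by the signal-to-noise ratio $s=1/t$. For an independent Brownian motion $B$, let
\[
 Z_s=sX+B_s,\qquad M_s=\E[X\mid Z_s]=D_{1/s}(Z_s/s).
\]
The process $Z$ has drift $M_s$ in its own filtration. With $b_s(z)=\widehat D_{1/s}(z/s)$ and $b_0=0$, its Euler scheme on the grid $h\mathbb N$ is
\begin{equation}\label{eq:euler}
 z_0=0,\qquad z_{s+h}\sim\cN\bigl(z_s+hb_s(z_s),\,hI_n\bigr).
\end{equation}

\paragraph{Look-ahead weight.} The ideal weight of a particle at $(s,z)$ is the likelihood of the data given $Z_s=z$. We build a substitute from a few products with $G=\sqrt m\,A$. If $u$ is a residual direction, then $G^\top u$ looks like a multiple of $X$ plus white noise, so it can be read as a further stretch of the path $Z$. We extend the path, denoise, obtain a new residual direction, and repeat. Each round involves three unknown scalars, which we enumerate.

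Let $\Theta$ be the set of \emph{guesses} $\theta=(\hat\beta_j,\hat c_j,\hat\nu_j)_{0\le j\le J}$ with
\[
 \hat\beta_j\in\Gamma^{-2}\mathbb Z\cap[-\Gamma,\Gamma],\qquad
 \hat c_j\in\bigl(\Gamma^{-2}\mathbb Z\cap[-2,2]\bigr)\setminus\{0\},\qquad
 \hat\nu_j\in e^{\mathbb Z/m}\cap[\Gamma^{-2},e\Gamma^2].
\]
Then $|\Theta|\le\Gamma^{7(J+1)}$ for large $\Gamma$. Given a grid time $s$, a point $z$ and a guess $\theta$, start from $s_0=s$, $z_{s_0}=z$, $U_0=\{0\}\subset\R^m$, $V_0=\{0\}\subset\R^n$, $a_0=y$ and $x_0=0$. For $j=0,\dots,J$, do the following.
\begin{enumerate}
\item \emph{Read a column} (only if $j\ge1$). By a fixed rule depending on $V_{j-1}$ and $b_{s_j}(z_{s_j})$, choose a unit vector $v_j\perp V_{j-1}$ with $b_{s_j}(z_{s_j})\in V_j:=V_{j-1}+\R v_j$. Set $a_j=P_{U_j}^\perp Gv_j$ and $x_j=x_{j-1}+\hat\beta_jv_j$.
\item \emph{Read a row.} Set $u_j=a_j/\|a_j\|$, $U_{j+1}=U_j+\R u_j$ and $g_j=P_{V_j}^\perp G^\top u_j+P_{V_j}\omega_j$, where $\omega_j\sim\cN(0,I_n)$.
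\item \emph{Extend the path.} Set $s_{j+1}=s_j+\hat c_j^2$ and $z_{s_{j+1}}=z_{s_j}+\hat c_jg_j+\hat c_j^2x_j$. Fill in the intermediate grid times with a Brownian bridge.
\end{enumerate}
All guesses share the vectors $\omega_j$ and the Brownian motions from which the bridges are built. Define
\begin{equation}\label{eq:weight}
 F_\theta=\prod_{j=0}^J\Biggl[\frac{e^{(1-1/\hat\nu_j)\|a_j\|^2/2}}{\hat\nu_j^{(m-j)/2}}
 \prod_{u\in h\mathbb N\cap[s_j,s_{j+1})}\frac{\varphi_h(z_{u+h}-z_u-hb_u(z_u))}{\varphi_h(z_{u+h}-z_u-hx_j)}\Biggr],
 \qquad F(s,z)=\frac1{|\Theta|}\sum_{\theta\in\Theta}F_\theta .
\end{equation}
The extended paths are discarded once $F(s,z)$ has been computed.

\paragraph{Branching sampler.} A particle at level $i<N$ and position $z$ has weight $F_i=F(i\Delta,z)$, computed with fresh randomness. At level $N$ its weight is $F_N=\varphi_1(y-Az/T)/\varphi_1(y)$.
\begin{itemize}
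\item \emph{Initialization.} Compute $F_0$ once, and place $\mathrm{Poisson}(N_0)$ particles with this weight at $0$.
\item \emph{Propagation.} For $i=1,\dots,N$, each particle follows \eqref{eq:euler} for time $\Delta$, computes its new weight $F_i$, and is replaced by $\mathrm{Poisson}(F_i/F_{i-1})$ copies of itself.
\item \emph{Output.} If $S\ge1$ particles remain, pick one uniformly, at position $z$ say, and return $\widehat X=z/T$ and $\widehat p=\varphi_1(y)F_0S/N_0$. Return zeros if $S=0$, or as soon as more than $N_0^2$ particles have been created.
\end{itemize}

\section{Main theorems}

\paragraph{Score estimation error.} We use the excess denoising loss of unconditional training,
\[
 \Esc:=\max_t\ \sigma^{-2}\,\E\|\widehat D_t(X_t)-D_t(X_t)\|^2,
\]
where $t=\sigma^2/s$ ranges over the grid times $0<s\le2T$. This quantity does not involve $A$ or $y$.

\subsection{Posterior sampling guarantees for general priors}

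\begin{theorem}[Posterior sampling]\label{thm:main}
For every $\alpha\in(0,1]$ there are constants $q$ and $C$ with the following property. Suppose $p_\star$ is $(K,q)$-regular at noise level $\sigma$, and
\begin{equation}\label{eq:m}
 m\ge CK\,\Gamma^\alpha,\qquad \Esc\le\Gamma^{-C}.
\end{equation}
Then the sampler of Section~\ref{sec:solver} uses at most $\Gamma^C$ score evaluations, real arithmetic operations and random draws. With $\tau=\sigma^2\Gamma^{-7}$, it satisfies
\[
 \E\,\TV\bigl(\mathcal L(\widehat X\mid A,y),\,\mathcal L(X_\tau\mid A,y)\bigr)\le\varepsilon,
 \qquad
 \PP\Bigl(\Bigl|\frac{\widehat p}{p(y\mid A)}-1\Bigr|>\varepsilon\Bigr)\le\varepsilon .
\]
If $\widehat X'$ is drawn from the denoising law $\mathcal L(X\mid X_\tau=x)$ at $x=\widehat X$, then also
\[
 \E\,\TV\bigl(\mathcal L(\widehat X'\mid A,y),\,\mathcal L(X\mid A,y)\bigr)\le\varepsilon .
\]
For every prior and every $\sigma$, one may take $K=C_q\,\fd_q(p_\star)$.
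\end{theorem}

The last denoising step is the endpoint draw of \cite{LXC}, and it does not use the data. The sampler does not need to know $K$.

\subsection{The Frobenius dimension of structured priors}

\begin{theorem}[Rules for the Frobenius dimension]\label{thm:calculus}
Let $q,k\ge1$.
\begin{enumerate}
\item \emph{Products.} $\fd_q(p\otimes p')\le\fd_q(p)+\fd_q(p')$.
\item \emph{Mixtures.} Any mixture of $p^1,\dots,p^L$ has $\fd_q\le C_qL^{2/q}\max_a\fd_{2q}(p^a)$.
\item \emph{Log-concave priors.} A log-concave law on an affine subspace of dimension $k$ has $\fd_q\le k$.
\item \emph{Sparse priors.} A product law on $\R^n$ with at most $k$ nonzero coordinates in expectation has $\fd_q\le C_qk\log^2(en)$.
\item \emph{Ferromagnetic priors.} A law on $\R^k$ with a log-supermodular density relative to a product measure has $\fd_q\le C_qk\log(ek)$. This includes ferromagnetic Ising models on any graph at any temperature.
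\item \emph{Unstructured priors.} A law on at most $e^k$ points has $\fd_q\le C_qk^2$.
\end{enumerate}
\end{theorem}

For the next result, identify symmetric $d\times d$ matrices with $\R^{d(d+1)/2}$ through the Frobenius inner product.

\begin{theorem}[Low-rank priors]\label{thm:lowrank}
Let $1\le r\le d^{1/7}$. Suppose $p_\star$ is supported on symmetric matrices of rank at most $r$ and is invariant under $X\mapsto OXO^\top$ for every orthogonal $O$. Then, for all $q\ge1$ and $\alpha>0$,
\[
 \fd_q(p_\star)\le C_{q,\alpha}\,r\,d^{1+\alpha}.
\]
\end{theorem}

The law of the nonzero eigenvalues is arbitrary. No eigengap, condition number or minimum signal strength is required.

\begin{corollary}\label{cor}
Fix $\alpha\in(0,1]$ and $b\ge1$. Let $p_\star$ be a mixture of at most $\Gamma^b$ laws. Suppose each is an isometric image of a law in items 3--5 of Theorem~\ref{thm:calculus}, or of a law in Theorem~\ref{thm:lowrank} with $rd\le k$. Then the conclusions of Theorem~\ref{thm:main} hold for the sampler with parameter $\alpha/4$ whenever $m\ge Ck\,\Gamma^\alpha$ and $\Esc\le\Gamma^{-C}$, where $C=C(\alpha,b)$.
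\end{corollary}

Indeed, apply Theorem~\ref{thm:main} with $\alpha/4$ and increase $q$ until $\Gamma^{2b/q}\le\Gamma^{\alpha/4}$. Regularity for a larger $q$ implies regularity for a smaller one. When $\Gamma$ is polynomial in $d$, the corollary samples low-rank posteriors from $rd^{1+\alpha}$ measurements for any fixed $\alpha>0$. A rank-$r$ matrix has of order $rd$ degrees of freedom, so this is almost the number needed for recovery.

\begin{remark}[The operator norm is not bounded]
Take $X=\vartheta xx^\top$ with $x$ uniform on the unit sphere, $\vartheta>1$ and $t=2/d$. As $d\to\infty$, the two top eigenvalues of $X_t$ tend to $\vartheta+1/\vartheta$ and $2$. The squared overlaps of their eigenvectors with $x$ tend to $1-\vartheta^{-2}$ and $0$; see \cite{BGN} and \eqref{eq:deloc}. Identity \eqref{eq:divided} then gives $\|\nabla D_t(X_t)\|\ge(\vartheta+1)/(\vartheta-1)-o(1)$ in probability. This diverges at the transition $\vartheta=1$.
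\end{remark}

\section{Proof outline}

The main tool is a \emph{coverage inequality}, which says that the weight \eqref{eq:weight} rarely underestimates the likelihood by more than a polynomial factor. Branching corrects errors of that size. From now on $\sigma=1$. Since $\Gamma\ge m\ge C$, we may assume that $\Gamma$ is large in terms of $\alpha$.

\subsection{The coverage inequality}

Let $\PP_0$ be the law under which $G$ and $y$ have independent standard Gaussian entries. Call $f(z;A,y)\ge0$ \emph{normalized} if $\E_0f(z;A,y)\le1$ for every $z$. The likelihood ratio of the data given $Z_s=z$ is one example. Under the true law $\PP$, the path $Z$ is independent of $(A,\zeta)$.

\begin{proposition}[Coverage]\label{prop:coverage}
For all $(s,z)$, we have $\E_0F(s,z)=1$. Moreover, there are $q$ and $C_0$, depending only on $\alpha$, such that the following holds. Suppose $p_\star$ is $(K,q)$-regular, $m\ge C_0K\Gamma^\alpha$ and $h,\Esc\le\Gamma^{-C_0}$. Then, with $\Lambda=\Gamma^{C_0}$, every grid time $s\le T$ and every normalized $f$ satisfy
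\[
 \PP\bigl(f(Z_s;A,y)>\Lambda\,F(s,Z_s)\bigr)\le\Gamma^{-30}.
\]
\end{proposition}

Appendix~\ref{app:coverage} gives the proof, which has three parts.
\begin{itemize}
\item \emph{The extended path is almost a true path.} For a correct guess, its law is within a polynomial factor of the law of $Z$.
\item \emph{The iteration contracts.} The martingale $M_s$ has quadratic variation at rate $\|\Cov(X\mid Z_s)\|_{\rm F}^2$, which is where the Frobenius norm enters. Each round shrinks the next extension by a factor of about $K/m$. After $J$ rounds the denoised signal nearly lies in $V_J$.
\item \emph{The unread part of $G$ is almost undetectable.} We compare it with short further stretches of $Z$, whose likelihood ratios are controlled by the same quadratic variation.
\end{itemize}

The next two lemmas are proved in Appendix~\ref{app:prelim}.

\begin{lemma}[Branching]\label{lem:branch}
Let $(\mathsf x_i)_{0\le i\le N}$ be a Markov chain with fixed $\mathsf x_0$ and positive integrable weights $F_i=F_i(\mathsf x_i)$. Run the branching sampler on this chain without a cap. Set $f_i=\E[F_N\mid\mathsf x_i]$ and $\bar S=N_0f_0/F_0$. Let $\PP^*$ have density $F_N/f_0$ relative to the chain, and let
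\[
 \delta=\PP^*(f_i>\Lambda F_{i-1}\text{ for some }1\le i\le N).
\]
Then the expected population at level $i$ is $N_0\E F_i/F_0$, and the selected particle $\widehat{\mathsf x}$ satisfies
\[
 \TV\bigl(\mathcal L(\widehat{\mathsf x}),\,\PP^*(\mathsf x_N\in\cdot)\bigr)\le\E|S/\bar S-1|\le\sqrt{(1+N\Lambda)/\bar S}+2\delta .
\]
\end{lemma}

\begin{lemma}[Discretization and score error]\label{lem:euler}
Consider the law of $Z$ on the grid up to time $2T$. Replacing all transitions after a fixed grid time by \eqref{eq:euler} changes this law by at most $\eta:=(h\Gamma^2+T\Esc)^{1/2}$ in total variation.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

Choose $C_1\ge C_0+16$, so that $N_0\ge\Gamma^6(1+N\Lambda)$. Take $C$ large enough that Proposition~\ref{prop:coverage} applies and $\eta\le\Gamma^{-3}/2$. The cap $N_0^2$ makes the running time polynomial. The last sentence of the theorem is Lemma~\ref{lem:path}(1) below.

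\paragraph{Step 1: pass to the model that the sampler targets.} Under $\widehat\PP$, let $z$ follow \eqref{eq:euler}, let $y=Az_T/T+\zeta$, and draw $X$ from the denoising law at $z_T/T$. Under $\PP$, let $z=Z$. Replacing $AX$ by $AZ_T/T$ in \eqref{eq:model} costs at most $\frac12\E\|AB_T/T\|\le\frac12\sqrt{n/T}$ in total variation. After this replacement, $X$ given $(Z,A,y)$ has the denoising law. Lemma~\ref{lem:euler} therefore gives
\begin{equation}\label{eq:close}
 \TV(\PP,\widehat\PP)\le\Gamma^{-3}
\end{equation}
for the joint laws of $X$, the grid path up to time $T$, and $(A,y)$.

Condition on $(A,y)$ and $F_0$. We apply Lemma~\ref{lem:branch} to the chain whose state is $z_{i\Delta}$ together with the randomness used for $F_i$. Then $\PP^*$ is the posterior under $\widehat\PP$. Each $f_i$ is a normalized function of $(z_{i\Delta};A,y)$, and $f_0$ is the density of the data under $\widehat\PP$ relative to $\PP_0$.

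\paragraph{Step 2: bound the particle error.} Given $X$, the increment $Z_{i\Delta}-Z_{(i-1)\Delta}$ has a density relative to $\cN(0,\Delta I)$ with second moment $e^{\Delta\|X\|^2}\le e$. For each fixed vector $w$, the function $f_i(z+w;A,y)$ is normalized. Cauchy--Schwarz and Proposition~\ref{prop:coverage} give
\[
 \PP(f_i>\Lambda F_{i-1})\le\sqrt e\,\Gamma^{-15}.
\]
A union bound over the $N=\Gamma^9$ levels and \eqref{eq:close} yield $\widehat\E\delta\le2\Gamma^{-3}$. Also $\widehat\E[F_0/f_0]=\E_0F_0=1$, so $\widehat\E[1/\bar S]=1/N_0$. Hence
\begin{equation}\label{eq:count}
 \widehat\E\,|S/\bar S-1|\le5\Gamma^{-3}.
\end{equation}

\paragraph{Step 3: check the cap.} Let $\bar f(A,y)=N^{-1}\sum_{i=1}^N\E F_i$, with the expectation over the chain at fixed data. This function is normalized. By Proposition~\ref{prop:coverage} at $s=0$, we have $\bar f\le\Lambda F_0$ except with $\PP$-probability $\Gamma^{-30}$. In that case the expected total population is at most $N_0(1+N\Lambda)\le\Gamma^{-6}N_0^2$. The cap is therefore reached with probability at most $2\Gamma^{-6}$.

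\paragraph{Step 4: conclude.} By \eqref{eq:close}, the conditional laws of $(X,z_T)$ given the data under $\PP$ and $\widehat\PP$ differ by at most $2\Gamma^{-3}$ in expected total variation. With Lemma~\ref{lem:branch}, \eqref{eq:count} and Step~3, both sampling errors are $O(\Gamma^{-3})\le\varepsilon$. When the cap is not reached,
\[
 \frac{\widehat p}{p(y\mid A)}=\frac S{\bar S}\cdot\frac{\varphi_1(y)f_0}{p(y\mid A)}.
\]
By \eqref{eq:close}, the second factor differs from $1$ by at most $2\Gamma^{-3}$ in $L^1(\PP)$. Markov's inequality, \eqref{eq:close} and \eqref{eq:count} show that both factors are within $1/(3\Gamma)$ of $1$, except with probability $O(\Gamma^{-2})\le\varepsilon$. \qed

\section{Discussion}

For Gaussian measurements, one moment of the denoiser's Jacobian certifies that a diffusion prior can be conditioned efficiently. The guarantee covers multimodal priors and survives the spectral transition of low-rank denoising. Several questions are not addressed here.
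\begin{itemize}
\item \emph{Smaller overhead.} The running time is $\Gamma^{O(1/\alpha)}$ because each of the $J$ rounds loses a polynomial factor. A polylogarithmic overhead in polynomial time would require removing this loss.
\item \emph{Structured designs.} The proof uses the rotation invariance of $G$ in the conditioning argument. Subsampled Fourier matrices would need a replacement for that step.
\item \emph{Larger rank.} The restriction $r\le d^{1/7}$ comes from crude estimates near the spectral edge. We do not know whether it is necessary.
\end{itemize}

\appendix

\section{Preliminaries}\label{app:prelim}

\subsection{The denoised path}

We use the standard description of $Z$ as stochastic localization \cite{EM}. The value $Z_s$ is sufficient for $X$ given the path up to time $s$. The process $W_s=Z_s-\int_0^sM_u\,du$ is a Brownian motion in the filtration of $Z$, and
\[
 dM_s=\Cov(X\mid Z_s)\,dW_s,\qquad M_s\to X\quad\text{as }s\to\infty.
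\]
The Burkholder--Davis--Gundy inequality, whose constant does not depend on the dimension, and Minkowski's inequality give
\begin{equation}\label{eq:bdg}
 \bigl\|\,\|M_{s'}-M_s\|^2\,\bigr\|_{L^q}\le C_q\int_s^{s'}\bigl\|\,\|\Cov(X\mid Z_u)\|_{\rm F}^2\,\bigr\|_{L^q}\,du .
\end{equation}

\begin{lemma}[Regularity of the path]\label{lem:path}
\begin{enumerate}
\item Every prior is $(C_q\fd_q(p_\star),q)$-regular at every noise level.
\item Suppose $p_\star$ is $(K,q)$-regular at noise level $1$. Let $1/4\le s\le s'$, and let $v$ be a unit vector determined by $(Z_u)_{u\le s}$. Then
\[
 \bigl\|\,\|M_{s'}-M_s\|^2\,\bigr\|_{L^q}\le C_qK(s'-s),\qquad \bigl\|\ip{X-M_s}{v}^2\bigr\|_{L^q}\le C_q\sqrt K .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The integrand in \eqref{eq:bdg} is at most $\fd_q/u^2$. This gives the second condition of Definition~\ref{def:regular}, and letting $s'\to\infty$ gives the first. The first bound in item 2 is also immediate from \eqref{eq:bdg}.

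For the second bound, let $u=K^{-1/2}$ and $\xi=\ip{B_{s+u}-B_s}{v}/u\sim\cN(0,1/u)$. The sum $\ip Xv+\xi$ is determined by the path up to time $s+u$. Hence
\[
 \ip{X-M_{s+u}}{v}=\E\bigl[\xi\mid(Z_t)_{t\le s+u}\bigr]-\xi,
\]
which has $L^{2q}$ norm at most $C_qK^{1/4}$. By the first bound, so does $\|M_{s+u}-M_s\|$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:branch}}

By induction, the mean measure of the ancestral paths at level $i$ is $N_0F_i/F_0$ times the law of the chain. This gives the population formula. It also gives $\E S(g)=\bar S\,\E^*g$, where $S(g)$ is the sum of $g$ over the final particles. For $0\le g\le1$ and $S\ge1$, we have $|S(g)/S-S(g)/\bar S|\le|S/\bar S-1|$. When $S=0$ the right side equals $1$, which bounds the error of any output. This proves the first inequality.

Let $S'$ count the final particles whose paths satisfy $f_i\le\Lambda F_{i-1}$ for all $i$. Then $\E S'=(1-\delta)\bar S$ and $\E(S-S')=\delta\bar S$. The initial population is Poisson, so $\Var S'$ equals $\E S'$ plus the expected number of ordered pairs of distinct such particles with a common initial ancestor.

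Consider the pairs that separate at the $i$-th branching. A parent produces $(F_i/F_{i-1})^2$ ordered pairs of copies on average, and each copy has $f_i/F_i$ final descendants on average. The expected number of these pairs is therefore at most
\[
 N_0\,\E\Bigl[\frac{F_{i-1}}{F_0}\Bigl(\frac{f_i}{F_{i-1}}\Bigr)^2;\ f_i\le\Lambda F_{i-1}\Bigr]\le\Lambda\bar S .
\]
Thus $\Var S'\le(1+N\Lambda)\bar S$, and $\E|S-\bar S|\le\sqrt{\Var S'}+2\delta\bar S$. \qed

\subsection{Proof of Lemma~\ref{lem:euler}}

We follow the Girsanov argument of \cite{CCL}. Let $u^-$ be the last grid time before $u$. The relative entropy of the true law with respect to the modified one is at most
\[
 \frac12\int_0^{2T}\Bigl(\E\|M_u-M_{u^-}\|^2+\E\|M_{u^-}-b_{u^-}(Z_{u^-})\|^2\Bigr)du .
\]
Martingale increments are orthogonal, so the first term integrates to at most $h\E\|X\|^2\le h\Gamma^2$. The second integrates to at most $h\Gamma^2+2T\Esc$. Pinsker's inequality completes the proof. \qed

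\section{The coverage inequality}\label{app:coverage}

\subsection{Proof of Proposition~\ref{prop:coverage}}

Set $\lambda=\Gamma^{\alpha/3}$, so that $m\ge\lambda^3K$ and $\lambda$ is large. For a guess $\theta$, the \emph{transcript} consists of $(a_j)_{j\le J}$ and the grid path up to time $s_{J+1}$, which equals $Z$ up to time $s$. The \emph{remainder} is $G'=P_{U_{J+1}}^\perp GP_{V_J}^\perp$, viewed as $m'=m-J-1$ rows in $V_J^\perp$. Together they determine $(A,y)$ and $F_\theta$. For fixed $\theta$, the times $s_j$ are deterministic and $v_j$ depends only on the path up to time $s_j$.

\paragraph{Step 1: identify the laws of the transcript.} Each direction that is read is determined by earlier answers and auxiliary randomness. Under $\PP_0$, the unread block of $G$ therefore stays standard Gaussian. Given the past, $a_j$ is standard Gaussian on $U_j^\perp$ and $g_j$ is standard Gaussian on $\R^n$. So the path on $[s_j,s_{j+1}]$ has independent $\cN(hx_j,hI)$ increments.

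It follows that $F_\theta$ is the density, relative to $\PP_0$, of the following law $\QQ_\theta$:
\begin{itemize}
\item after time $s$, the path follows \eqref{eq:euler};
\item independently, $a_j\sim\cN(0,\hat\nu_jI)$ on $U_j^\perp$, given $a_0,\dots,a_{j-1}$;
\item the remainder is standard Gaussian.
\end{itemize}
This proves $\E_0F=1$. Under both $\PP_0$ and $\QQ_\theta$, we let the path up to time $s$ have its true marginal law.

Now work under $\PP$, conditionally on $X$ and the path up to time $s$. Set
\[
 e_j=P_{V_j}^\perp X,\qquad \beta_j=\ip X{v_j},\qquad \gamma_j=1+\|e_j\|^2/m,\qquad \nu_0=\gamma_0,\qquad \nu_j=\gamma_j/\gamma_{j-1},
\]
with $\beta_0=0$. The data have density $\varphi_1(y-AX)/\varphi_1(y)$ relative to $\PP_0$. Just after $a_j$ is read, the unread block is $G_j=P_{U_j}^\perp GP_{V_j}^\perp$. The density depends on this block only through
\[
 \exp\bigl(-\tfrac12\|r_j-G_je_j/\sqrt m\|^2\bigr),\qquad r_j=P_{U_j}^\perp(y-AP_{V_j}X).
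\]
Here $r_0=a_0$ and $r_j=-\beta_ja_j/\sqrt m$ for $j\ge1$, so $r_j$ is parallel to $u_j$.

In an orthonormal basis of $U_j^\perp$ that starts with $u_j$, the rows of $G_j$ are thus independent Gaussians with covariance $(I+e_je_j^\top/m)^{-1}$ on $V_j^\perp$. The first row has mean $c_je_j$, where $c_j=\ip{u_j}{r_j}/(\sqrt m\,\gamma_j)$, and the others are centered. Applying the other rows to $v_{j+1}$ gives $a_{j+1}$. We obtain the conditional laws
\begin{equation}\label{eq:truelaw}
 a_j\sim\cN(0,\nu_jI)\text{ on }U_j^\perp,\qquad g_j\sim\cN\bigl(c_je_j,(I+e_je_j^\top/m)^{-1}\bigr).
\end{equation}
The rows of $G'$ are i.i.d.\ $\cN(0,(I+e_Je_J^\top/m)^{-1})$ on $V_J^\perp$. With the convention $1/\gamma_{-1}=0$, and using $\gamma_{j-1}-\gamma_j=\beta_j^2/m$ for $j\ge1$,
\begin{equation}\label{eq:cj}
 c_j^2=\Bigl(\frac1{\gamma_j}-\frac1{\gamma_{j-1}}\Bigr)\frac{\|a_j\|^2}{m\nu_j}.
\end{equation}

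\paragraph{Step 2: compare a correct guess with a true path.} Let $\mathcal C_\theta$ be the event that, for all $j\le J$,
\[
 |\hat\beta_j-\beta_j|\le\Gamma^{-2},\quad 1\le\frac{\hat\nu_j}{\nu_j}\le e^{1/m},\quad \frac12\le\frac{\|a_j\|^2}{m\nu_j}\le2,\quad |\hat c_j-c_j|\le\Gamma^{-2},\quad|\hat c_j|\ge|c_j|.
\]
By \eqref{eq:truelaw}, the third condition holds for all $\theta$ and $j$ except with probability $2|\Theta|(J+1)e^{-cm}\le\Gamma^{-31}$. On that event $c_j^2\le2$, by \eqref{eq:cj}. Also $|\beta_j|\le\Gamma$ and $\Gamma^{-2}\le\nu_j\le\Gamma^2$. The numbers $\beta_j,\nu_j,c_j$ depend only on entries of $\theta$ with index less than $j$, so rounding them in order produces a guess for which $\mathcal C_\theta$ holds. Hence
\begin{equation}\label{eq:exists}
 \PP\Bigl(\bigcup_\theta\mathcal C_\theta\Bigr)\ge1-\Gamma^{-31}.
\end{equation}

Define an \emph{ideal law} $\PP_\theta$ as follows. The signal has law $p_\star$, and the whole path is $Z_u=uX+B_u$. Independently, the $a_j$ are drawn as under $\QQ_\theta$. The remainder has its true conditional law given $X$ and the transcript.

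The density of $\PP$ relative to $\PP_\theta$ is a product of conditional ratios. If $\hat\nu_j$ is correct, the ratio for $a_j$ is at most $(\hat\nu_j/\nu_j)^{m/2}\le\sqrt e$. The bridges and the remainder contribute ratio one. It remains to compare the laws of
\[
 (z_{s_{j+1}}-z_{s_j})/\hat c_j=g_j+\hat c_jx_j,
\]
which is $\cN(\hat c_jX,I)$ under $\PP_\theta$. By \eqref{eq:truelaw}, its density under $\PP$ is at most $\sqrt{\gamma_j}\le\Gamma$ times that of $\cN(c_je_j+\hat c_jx_j,I)$. If the guesses so far are correct, the two means differ by
\[
 \|(c_j-\hat c_j)e_j+\hat c_j(x_j-P_{V_j}X)\|\le\Gamma^{-1}+2\sqrt J\,\Gamma^{-2}\le1 .
\]
This ratio therefore has conditional second moment at most $e\Gamma^2$. Each condition used here is determined before the corresponding draw. Iterated conditioning and Cauchy--Schwarz give, for every event $E$,
\begin{equation}\label{eq:renyi}
 \PP(E\cap\mathcal C_\theta)\le(e\Gamma)^{J+1}\,\PP_\theta(E\cap\mathcal C_\theta)^{1/2}.
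\end{equation}

\paragraph{Step 3: prove contraction.} Work under $\PP_\theta$. Let $\mathcal T$ be the event that, for $1\le j\le J$,
\[
 \|b_{s_j}(Z_{s_j})-M_{s_j}\|\le1,\qquad \|X-M_{s_j}\|^2\le\lambda K\max\{1,1/s_j\},
\]
and, whenever $s_j\ge1/4$,
\[
 \|M_{s_{j+1}}-M_{s_j}\|^2\le\lambda K\hat c_j^2,\qquad \ip{X-M_{s_j}}{v_j}^2\le\lambda\sqrt K .
\]
Definition~\ref{def:regular}, Lemma~\ref{lem:path} and Markov's inequality give
\begin{equation}\label{eq:typical}
 \PP_\theta(\mathcal T^c)\le J\Esc+C_qJ\lambda^{-q}.
\end{equation}
We claim that on $\mathcal C_\theta\cap\mathcal T$,
\begin{equation}\label{eq:contract}
 s_J\ge\tfrac14,\qquad \|e_J\|^2\le k:=16\lambda K,\qquad \|P_{V_J}^\perp M_{s_{J+1}}\|^2\le3\sqrt K .
\end{equation}

Summing \eqref{eq:cj} gives $s_{j+1}\ge\sum_{i\le j}c_i^2\ge1/(2\gamma_j)$, and in particular $s_1\ge1/(2\Gamma^2)$. For $j\ge1$, the vector $b_{s_j}(Z_{s_j})$ lies in $V_j$, so
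\[
 \|e_j\|^2\le4\lambda K\max\{1,1/s_j\},\qquad \gamma_j\le1+4\lambda^{-2}\max\{1,1/s_j\}.
\]
Thus $s_{j+1}\ge\min\{1/4,\lambda s_j\}$. Put $J_1=\lceil9/\alpha\rceil$, so that $\lambda^{J_1}\ge\Gamma^3$ and $J=2J_1+1$. Then $s_j\ge1/4$ for $j>J_1$, which proves the first two claims.

Now let $J_1+2\le j\le J$. Since $b_{s_{j-1}}(Z_{s_{j-1}})\perp v_j$,
\[
 |\beta_j|\le|\ip{X-M_{s_j}}{v_j}|+\|M_{s_j}-M_{s_{j-1}}\|+1,
 \qquad\text{so}\qquad \beta_j^2\le6\lambda\sqrt K+3\lambda K\hat c_{j-1}^2 .
\]
By \eqref{eq:cj}, $c_j^2\le2\beta_j^2/m$. Hence
\[
 \hat c_j^2\le2c_j^2+2\Gamma^{-4}\le\frac{26\lambda\sqrt K}m+\frac{\hat c_{j-1}^2}\lambda .
\]
Iterating $J_1$ times from $\hat c_{J_1+1}^2\le4$ gives $\hat c_J^2\le56\lambda\sqrt K/m$. Finally,
\[
 \|P_{V_J}^\perp M_{s_{J+1}}\|^2\le2+2\lambda K\hat c_J^2\le3\sqrt K,
\]
which proves \eqref{eq:contract}.

\paragraph{Step 4: control the remainder.} By \eqref{eq:contract}, only guesses with $s_J\ge1/4$ need to be considered. Write $V=V_J$ and $s'=s_{J+1}$. Let $\mathcal F$ be generated by $(Z_u)_{u\le s'}$ and $(a_j)_{j\le J}$, and let
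\[
 \mathcal H=\{\|P_V^\perp M_{s'}\|^2\le3\sqrt K\}\in\mathcal F .
\]
Let $\mu$ be the conditional law of $e_J$ given $\mathcal F$, restricted to $\{\|e\|^2\le k\}$ without renormalization. The density of $\cN(0,(I+ee^\top/m)^{-1})$ relative to the standard Gaussian is
\[
 \ell_e(g)=(1+\|e\|^2/m)^{1/2}\exp\bigl(-\ip ge^2/(2m)\bigr).
\]
With $g'_1,\dots,g'_{m'}$ the rows of $G'$, put $L=\int\prod_i\ell_e(g'_i)\,\mu(de)$. We show that, for every $\Lambda_0\ge1$,
\begin{equation}\label{eq:remainder}
 \PP_\theta\bigl(\mathcal H,\ \|e_J\|^2\le k,\ L>\Gamma\Lambda_0\bigr)\le\Gamma^4\bigl(\Lambda_0^{-1/3}+C_q\lambda^{-q}\bigr)^{1/2}.
\end{equation}
The tool is the following comparison, proved in Appendix~\ref{app:rows}.

\begin{lemma}[Rows versus a Gaussian channel]\label{lem:rows}
There is a universal $c>0$ with the following property. Let $1\le k\le cm$ and $0.99m\le m'\le m$. Let $\mu$ be a finite measure on $\{\|e\|^2\le k\}$, let $\|e_*\|^2\le k$, and let $g'_1,\dots,g'_{m'}$ be i.i.d.\ $\cN(0,(I+e_*e_*^\top/m)^{-1})$. For an integer $|\rho|\le k+1$, let $u=|\rho|/m$ and $w\sim\cN(ue_*,uI)$, and set
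\[
 L_\rho=\int_{|\ip e{e_*}-\rho|\le1/2}\ \prod_i\ell_e(g'_i)\,\mu(de),\qquad
 \Phi_\rho=\int\exp\bigl(\sgn(\rho)\ip we-u\|e\|^2/2\bigr)\,\mu(de).
\]
Then
\[
 \E\log(1+L_\rho)\le\E\log\bigl(1+e^{2-\rho^2/(8m)}\Phi_\rho\bigr).
\]
\end{lemma}

Apply the lemma conditionally on $(\mathcal F,X)$, on the event $\|e_J\|^2\le k$, with $e_*=e_J$ and the measure $\mu/\Lambda_0$. We keep the notation $L_\rho,\Phi_\rho$ for the integrals against $\mu$, and realize $w$ as $P_V^\perp(Z_{s'+u}-Z_{s'})$. Define
\[
 Y=\int_{s'}^{s'+u}\ip{M_t-P_VM_{s'}}{dW_t},\qquad I=\int_{s'}^{s'+u}\|M_t-P_VM_{s'}\|^2\,dt .
\]
The integrand is bounded. By Girsanov's theorem, weighting by $e^{-Y-I/2}$ gives $Z$ the constant drift $P_VM_{s'}$ on this interval, and so makes $w$ centered Gaussian with covariance $uI$ on $V^\perp$. Therefore
\[
 \E\bigl[\Phi_\rho e^{-Y-I/2}\bigr]\le1,\qquad \E e^{Y-I/2}=1 .
\]
By Markov's inequality, $\Phi_\rho\le\Lambda_0^{2/3}e^I$ except with probability $2\Lambda_0^{-1/3}$. On $\mathcal H$, Lemma~\ref{lem:path} shows that, except with probability $C_q\lambda^{-q}$,
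\[
 I\le6u\sqrt K+2\int_{s'}^{s'+u}\|M_t-M_{s'}\|^2dt\le3+4\lambda Ku^2\le3+\frac{\rho^2}{8m}.
\]
On $\mathcal H$ and outside these exceptional events, $e^{2-\rho^2/(8m)}\Phi_\rho/\Lambda_0\le e^5\Lambda_0^{-1/3}$. In all cases $\log(1+e^2\Phi_\rho)\le3+\sqrt k\|w\|$, whose $L^2$ norm is at most $\Gamma^2$. Cauchy--Schwarz gives
\[
 \E_\theta\bigl[\log(1+L_\rho/\Lambda_0);\ \mathcal H,\ \|e_J\|^2\le k\bigr]\le e^5\Lambda_0^{-1/3}+\Gamma^2\bigl(2\Lambda_0^{-1/3}+C_q\lambda^{-q}\bigr)^{1/2}.
\]
There are at most $2k+3\le\Gamma$ values of $\rho$, and $L\le\sum_\rho L_\rho$. So $L>\Gamma\Lambda_0$ forces $L_\rho>\Lambda_0$ for some $\rho$. Markov's inequality and a union bound prove \eqref{eq:remainder}.

\paragraph{Step 5: combine the estimates.} For every $\theta$, the event $\{f>\Lambda F\}$ is contained in $E_\theta=\{f>\Lambda F_\theta/|\Theta|\}$. Since $f$ is normalized,
\[
 \QQ_\theta(E_\theta)=\E_0[F_\theta;E_\theta]\le|\Theta|/\Lambda .
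\]
Let $\QQ'_\theta$ be obtained from $\PP_\theta$ by making the remainder standard Gaussian. On the transcript and the remainder, it differs from $\QQ_\theta$ only in the law of the path. Lemma~\ref{lem:euler} and the definition of $L$ give
\[
 \PP_\theta\bigl(E_\theta,\ \|e_J\|^2\le k,\ L\le\Gamma\Lambda_0\bigr)=\E_{\QQ'_\theta}\bigl[L;\ E_\theta,\ L\le\Gamma\Lambda_0\bigr]\le\Gamma\Lambda_0\bigl(|\Theta|/\Lambda+\eta\bigr).
\]
Together with \eqref{eq:exists}--\eqref{eq:remainder}, this bounds $\PP(f>\Lambda F)$ by
\[
 \Gamma^{-31}+|\Theta|(e\Gamma)^{J+1}\Bigl[J\Esc+C_qJ\lambda^{-q}+\Gamma^4\bigl(\Lambda_0^{-1/3}+C_q\lambda^{-q}\bigr)^{1/2}+\Gamma\Lambda_0\bigl(|\Theta|/\Lambda+\eta\bigr)\Bigr]^{1/2}.
\]
The prefactor is $\Gamma^{O(J)}$. First take $\Lambda_0=\Gamma^{C'J}$ and $q=C'J/\alpha$ with a large universal $C'$. Then take $\Lambda$, $1/h$ and $1/\Esc$ at least $\Gamma^{C''J}$ with a larger universal $C''$. For $\Gamma$ large in terms of $\alpha$, the bound is at most $\Gamma^{-30}$. \qed

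\subsection{Proof of Lemma~\ref{lem:rows}}\label{app:rows}

Set $\delta=k/m\le c$ and $v=u/m'$, so that $mv\le3\delta$ and $vk\le3\delta^2$. Let $\Sigma=(I+e_*e_*^\top/m)^{-1}$ and $\tilde e=\Sigma^{1/2}e$.

\paragraph{Step 1: compare one row with one Gaussian increment.} Let $g$ be standard Gaussian and $\iota=0.36\,m^2v^2$. We claim that every finite measure $\pi$ on the ball satisfies
\begin{equation}\label{eq:onerow}
 \E\log\Bigl(1+e^{-\iota}\!\int\ell_{\tilde e}(g)\,d\pi\Bigr)\le\E\log\Bigl(1+\int\exp\bigl(\sqrt v\ip ge-v\|e\|^2/2\bigr)\,d\pi\Bigr).
\end{equation}
Add a unit atom at $0$ to $\pi$ and normalize. Write $[\,\cdot\,]$ for the average over independent draws $e,e'$ from the result. With $|\pi|$ the mass of $\pi$, define
\[
 \varpi=\frac{|\pi|}{1+|\pi|},\qquad Q_1=[\ip e{e'}]=\|[e]\|^2,\qquad Q_2=[\ip e{e'}^2]=\|[ee^\top]\|_{\rm F}^2 .
\]
Cauchy--Schwarz gives $Q_1\le\varpi\sqrt{Q_2}$. The variables
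\[
 \Xi=[\ell_{\tilde e}(g)],\qquad \Xi'=\bigl[\exp(\sqrt v\ip ge-v\|e\|^2/2)\bigr]
\]
both have mean one.

A Gaussian integral and $\Sigma\succeq(1+\delta)^{-1}I$ give
\[
 \Var\Xi=\Bigl[\Bigl(1-\frac{\ip{\tilde e}{\tilde e'}^2}{(m+\|\tilde e\|^2)(m+\|\tilde e'\|^2)}\Bigr)^{-1/2}\Bigr]-1
 \ge\frac{\|\Sigma^{1/2}[ee^\top]\Sigma^{1/2}\|_{\rm F}^2}{2m^2(1+\delta)^2}\ge\frac{Q_2}{2m^2(1+\delta)^4}.
\]
Since $\Xi\le\sqrt{1+\delta}$, Taylor's formula gives $\log\Xi\le\Xi-1-(\Xi-1)^2/(2+2\delta)$. Hence
\[
 \E\log\Xi\le-\frac{Q_2}{4m^2(1+\delta)^5}.
\]

For $\Xi'$, we have $\Var\Xi'=[\exp(v\ip e{e'})]-1\le vQ_1+v^2Q_2$. Jensen's inequality gives $\log\Xi'\ge\xi-vk/2$, where $\xi=\sqrt v\ip g{[e]}\sim\cN(0,vQ_1)$. Consider $\psi(x)=x-1-\log x$. If $\Xi'\ge0.9$, then $\psi(\Xi')\le(\Xi'-1)^2/1.8$. If $\Xi'<0.9$, then $|\xi|\ge0.05$ and $\psi(\Xi')\le2|\xi|\le C\xi^4$. Therefore
\[
 -\E\log\Xi'=\E\psi(\Xi')\le\frac{vQ_1}{1.8}+Cv^2Q_2\le\frac{v\varpi\sqrt{Q_2}}{1.8}+\frac{C\delta^2Q_2}{m^2}.
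\]
For small $c$, these two estimates give
\[
 \E\log\Xi'-\E\log\Xi\ge\frac{Q_2}{4.5\,m^2}-\frac{v\varpi\sqrt{Q_2}}{1.8}\ge-0.35\,m^2v^2\varpi^2 .
\]

The factor $e^{-\iota}$ pays for this loss. Let $S=\int\ell_{\tilde e}(g)\,d\pi$, which has mean $|\pi|$ and is at most $\sqrt{1+\delta}\,|\pi|$. For small $c$,
\[
 \E\log(1+S)-\E\log(1+e^{-\iota}S)\ge(1-e^{-\iota})\,\E\frac S{1+S}\ge\frac{(1-e^{-\iota})\varpi}{\sqrt{1+\delta}}\ge0.35\,m^2v^2\varpi .
\]
We have $1+S=(1+|\pi|)\Xi$, and the right side of \eqref{eq:onerow} equals $\log(1+|\pi|)+\E\log\Xi'$. This proves \eqref{eq:onerow}.

\paragraph{Step 2: replace all rows.} Write $g'_i=\Sigma^{1/2}g_i$ with $g_i$ standard Gaussian. Since $\|e\|^2-\|\tilde e\|^2\le\ip e{e_*}^2/m$, on the band $|\ip e{e_*}-\rho|\le1/2$ we have
\[
 \prod_i\ell_e(g'_i)=\Bigl(\frac{m+\|e\|^2}{m+\|\tilde e\|^2}\Bigr)^{m'/2}\prod_i\ell_{\tilde e}(g_i)\le\exp\Bigl(1+\frac{\rho^2}{2m}\Bigr)\prod_i\ell_{\tilde e}(g_i).
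\]
Apply \eqref{eq:onerow} to one row at a time, absorbing all other factors into $\pi$. The $m'$ increments add up to one of variance $u$. With $g$ standard Gaussian,
\[
 \E\log(1+L_\rho)\le\E\log\Bigl(1+\exp\Bigl(1+\frac{\rho^2}{2m}+m'\iota\Bigr)\int_{\rm band}\exp\bigl(\sqrt u\ip ge-u\|e\|^2/2\bigr)\,\mu(de)\Bigr).
\]
On the band, $\sgn(\rho)\,u\ip e{e_*}\ge\rho^2/m-1$. The vector $\sgn(\rho)ue_*+\sqrt u\,g$ has the law of $\sgn(\rho)w$, so under this coupling the integral is at most $e^{1-\rho^2/m}\Phi_\rho$. Finally $m'\iota=0.36\rho^2/m'\le0.37\rho^2/m$, and $\frac12+0.37-1<-\frac18$. \qed

\section{Verification of the Frobenius dimension}

\subsection{Proof of Theorem~\ref{thm:calculus}}

We use the bound $\Var(Y\mid X_t)\le\E[(Y-\widehat Y)^2\mid X_t]$, valid for any estimator $\widehat Y(X_t)$, and the fact that conditional expectation contracts every $L^q$.

\paragraph{Item 1.} The Jacobian of the denoiser of a product is block diagonal.

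\paragraph{Item 2.} By dilation invariance, it suffices to treat $s=1/t=2$. Every component is $(K,2q)$-regular at noise level $1$, with $K=C_q\max_a\fd_{2q}(p^a)$. Let $\PP^a$, $M^a$ and $\Cov^a$ refer to the component $p^a$, and let $w_a$ be its posterior weight given $Z_2$. Then
\[
 \Cov(X\mid Z_2)=\sum_aw_a\Cov^a(X\mid Z_2)+\frac12\sum_{a,b}w_aw_b(M_2^a-M_2^b)(M_2^a-M_2^b)^\top .
\]
By Jensen's inequality, the $2q$-th moment of the Frobenius norm of the first sum is at most $K^q$. For the second sum it is at most $\sum_{a,b}\E[w_aw_b\|M^a_2-M^b_2\|^{4q}]$.

Fix $a,b$, and let $u=K^{-1/2}$ and $s=2-u$. Let $v$ be a unit vector along $M_s^a-M_s^b$, and put $Y=\ip{Z_2-Z_s}v/u$. Then
\[
 \|M_2^a-M_2^b\|\le\sum_{c\in\{a,b\}}\Bigl(\|M_2^c-M_s^c\|+|Y-\ip{M_s^c}v|\Bigr).
\]
Under $\PP^c$, the variable $Y-\ip{M^c_s}v$ is $\ip{X-M_s^c}v$ plus a centered Gaussian of variance $1/u$. By Lemma~\ref{lem:path}, the $c$-th summand has $L^{4q}(\PP^c)$ norm at most $C_qK^{1/4}$. On paths up to time $2$, the measure $w_aw_b\,d\PP$ is dominated by both $\PP^a$ and $\PP^b$. Each of the $L^2$ terms is therefore at most $C_qK^q$, and taking $q$-th roots proves the claim.

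\paragraph{Item 3.} The Brascamp--Lieb inequality \cite{BL} gives $0\preceq\nabla D_t\preceq I$, and this matrix has rank at most $k$.

\paragraph{Item 4.} The posterior covariance is diagonal. Let $a=2\sqrt{\log(en)}$, and let $\widehat X$ be the hard thresholding of $X_t$ at level $a\sqrt t$. Then
\[
 t^{-2}\sum_i(X_i-\widehat X_i)^4\le\bigl(a+\max_i|\xi_i|\bigr)^4\,\#\{i:X_i\ne0\text{ or }|\xi_i|>a\}.
\]
The count is a sum of independent indicators with mean at most $k+1$. The right side thus has $L^q$ norm at most $C_qk\log^2(en)$, and its conditional expectation bounds $\|\nabla D_t(X_t)\|_{\rm F}^2$.

\paragraph{Item 5.} The denoising posterior is also log-supermodular, so all its covariances are nonnegative by the FKG inequality \cite{KR}. Hence
\[
 \|\Cov(X\mid X_t)\|_{\rm F}^2\le\max_i\Var(X_i\mid X_t)\cdot\Var\Bigl(\sum_iX_i\Bigm|X_t\Bigr)
 \le t^2\,\E\bigl[\max_i\xi_i^2\mid X_t\bigr]\,\E\Bigl[\Bigl(\sum_i\xi_i\Bigr)^2\Bigm|X_t\Bigr].
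\]
H\"older's inequality gives the claim.

\paragraph{Item 6.} The support point $\widehat X$ nearest to $X_t$ satisfies $\|\widehat X-X\|\le2\sqrt t\max_x|\ip\xi{x-X}|/\|x-X\|$, where $x\ne X$ ranges over the support. Thus $\operatorname{tr}\nabla D_t(X_t)$ has $L^{2q}$ norm at most $C_qk$, and the trace bounds the Frobenius norm. \qed

\subsection{Proof of Theorem~\ref{thm:lowrank}}

By dilation invariance, take $t=2/d$. Then $Y:=X_t=X+H$, where $H=\sqrt t\,W$ and $W$ is a standard Gaussian vector in the space of symmetric matrices. So $H$ is a GOE matrix, with limiting semicircle law $\varrho$ on $[-2,2]$. Let $(y_i,v_i)$ be the eigenpairs of $Y$, and set
\[
 X_{ij}=v_i^\top Xv_j,\qquad \delta_i=(2-|y_i|)_+,\qquad w=(r/d)^{2/3},\qquad \Upsilon=dw^{5/2}.
\]
Write $\xi\prec\zeta$ if, for all $a,b>0$, we have $\xi\le d^a\zeta$ with probability at least $1-d^{-b}$ for large $d$, uniformly in the prior and in $r$. If $0\le\xi\prec\zeta(Y)$, $\zeta\ge d^{-C}$ and $\|\xi\|_{L^2}\le d^C$, then $\E[\xi\mid Y]\prec\zeta$, by Cauchy--Schwarz and Markov's inequality. The moment condition holds in all uses below, because $|X_{ij}-y_i\mathbf 1_{i=j}|\le\|H\|$.

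We use eigenvalue rigidity \cite[Theorem~2.2]{EYY} in the following form. Simultaneously for all intervals $I$, the number of eigenvalues of $H$ in $I$ differs from $d\varrho(I)$ by an amount $\prec1$. By interlacing, the same holds with error $\prec r$ for $Y$ and for a compression of $H$ to codimension $r$. Since $r=dw^{3/2}$, simultaneously for all $u\ge w$,
\begin{equation}\label{eq:counts}
 \#\{j:\delta_j\le u\}\prec du^{3/2},\qquad \sum_j(u+\delta_j)^{-2}\prec du^{-1/2}.
\end{equation}
The second bound follows from the first by a dyadic decomposition.

\paragraph{Step 1: decompose the posterior covariance.} The law of $X$ given $Y$ is invariant under the reflection of any $v_i$. Hence the entries $X_{ij}$ with $i<j$ are conditionally centered, mutually uncorrelated, and uncorrelated with the diagonal. With $f_i=\E[X_{ii}\mid Y]$ and $c_{ij}=2\E[X_{ij}^2\mid Y]$,
\begin{equation}\label{eq:blocks}
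 t^2\|\nabla D_t(Y)\|_{\rm F}^2\le\sum_{i<j}c_{ij}^2+\Bigl(\sum_i\Var(X_{ii}\mid Y)\Bigr)^2 .
\end{equation}
The number $c_{ij}/t$ is the eigenvalue of $\nabla D_t(Y)$ in the direction $v_iv_j^\top+v_jv_i^\top$. Differentiating $D_t(OYO^\top)=OD_t(Y)O^\top$ along rotations of the plane of $v_i,v_j$ gives
\begin{equation}\label{eq:divided}
 \frac{c_{ij}}t=\frac{f_i-f_j}{y_i-y_j}.
\end{equation}
Let $\mathcal I=\{i:|y_i|\le2+w\}$ and $\mathcal O=\{i:|y_i|\ge2-w\}$. We treat pairs within $\mathcal I$, pairs within $\mathcal O$, and the remaining pairs in turn.

\paragraph{Step 2: bound the inner block.} Let $U$ have $r$ orthonormal columns, determined by $X$, whose span contains the range of $X$. For an eigenpair $(y,v)$ of $Y$ with $|y|\le3$, put $\kappa=\bigl||y|-2\bigr|$. We claim that
\begin{equation}\label{eq:deloc}
 \|Xv\|^2+\|U^\top v\|^2\prec o(y):=
 \begin{cases}w^{3/2}/(\kappa+w),&|y|\le2,\\ \sqrt{\kappa+w},&2<|y|\le3.\end{cases}
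\end{equation}
Let $U_\perp$ complete $U$ to an orthogonal matrix, and set $H'=U_\perp^\top HU_\perp$ and $H''=U_\perp^\top HU$. The eigenvalue equation gives
\begin{equation}\label{eq:eig}
 (y-H)v=U(U^\top Xv),\qquad (y-H')U_\perp^\top v=H''(U^\top v).
\end{equation}
Fix $0<a<1/2$. Take $\ell=d^aw^{3/2}/\sqrt{\kappa+w}$ if $|y|\le2$, and $\ell=2d^a(\kappa+w)$ otherwise. By the square-root behavior of $\varrho$ at the edges, $n_y=d\varrho([y-\ell,y+\ell])$ satisfies
\[
 n_y\ge cd^ar,\qquad d\ell^2/n_y\le Cd^{2a}o(y).
\]
By rigidity, both $H$ and $H'$ have at least $n_y/2$ eigenvalues in this interval, for all such $y$ at once.

In the eigenbasis of $H'$, the matrix $H''$ has independent $\cN(0,1/d)$ entries. In the eigenbasis of $H$, the matrix $U$ is a uniformly random frame, that is, an orthonormalized $d\times r$ Gaussian matrix. The singular values of a standard Gaussian $n'\times r$ matrix lie within $\sqrt r+x$ of $\sqrt{n'}$, except with probability $2e^{-x^2/2}$ \cite{DS}. By a union bound, in both matrices every block of $n'\ge cd^ar/2$ consecutive rows has smallest squared singular value at least $n'/(8d)$, except with superpolynomially small probability.

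Project the two equations \eqref{eq:eig} onto the eigenvectors of $H$, respectively $H'$, with eigenvalues in $[y-\ell,y+\ell]$. The left sides then have norm at most $\ell$. Hence $\|Xv\|^2$ and $\|U^\top v\|^2$ are at most $16d\ell^2/n_y$, which proves \eqref{eq:deloc}.

Since $|X_{ij}|\le\|Xv_i\|\,\|U^\top v_j\|$, we obtain
\begin{equation}\label{eq:entry}
 \E[X_{ij}^2\mid Y]\prec o(y_i)\,o(y_j)\qquad\text{whenever }|y_i|,|y_j|\le3 .
\end{equation}
For $i\in\mathcal I$, we have $o(y_i)\le Cw^{3/2}/(w+\delta_i)$. By \eqref{eq:counts}, $\sum_{i\in\mathcal I}o(y_i)^2\prec\Upsilon$. Thus
\begin{equation}\label{eq:inner}
 \sum_{i<j\text{ in }\mathcal I}c_{ij}^2\prec\Upsilon^2,\qquad \sum_{i\in\mathcal I}\Var(X_{ii}\mid Y)\prec\Upsilon .
\end{equation}

\paragraph{Step 3: bound the outer block.} We use Meyer's inequality \cite[Proposition~1.5.4]{Nua}. For $q>1$, a standard Gaussian $W$ in any dimension, and a smooth vector field $\psi$ with bounded derivative,
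\[
 \bigl\|\ip{\psi(W)}W-\operatorname{div}\psi(W)\bigr\|_{L^q}\le C_q\bigl\|\,\|\psi(W)\|+\|\nabla\psi(W)\|_{\rm F}\,\bigr\|_{L^q}.
\]
Let $\phi:\R\to[0,1]$ be smooth, equal to $1$ for $|y|\ge2-w$ and to $0$ for $|y|\le2-2w$, with $|\phi'|\le2/w$. For fixed $X$ and a symmetric matrix $B$, apply the inequality to $\psi=\phi(Y)B\phi(Y)$. Its divergence is linear in $B$ and depends on $(X,W)$ only through $Y$, so it equals $\ip B{\Psi(Y)}$ for a symmetric matrix $\Psi(Y)$.

Now average the $q$-th power over a standard Gaussian $B$. We have $\E_B\|P_1BP_2\|_{\rm F}^2\le\|P_1\|_{\rm F}^2\|P_2\|_{\rm F}^2$ for all matrices $P_1,P_2$, and all moments of a Gaussian norm are comparable. This gives
\[
 \bigl\|\,\|\phi(Y)W\phi(Y)-\Psi(Y)\|_{\rm F}\,\bigr\|_{L^q}\le C_q\bigl\|\,\|\phi(Y)\|_{\rm F}^2+\sqrt t\,\|\phi(Y)\|_{\rm F}\,\|\nabla_Y\phi(Y)\|_{\rm F}\,\bigr\|_{L^q}.
\]
By \eqref{eq:counts}, $\|\phi(Y)\|_{\rm F}^2\prec r$. The eigenvalues of $\nabla_Y\phi(Y)$ are the divided differences of $\phi$ at the pairs $(y_i,y_j)$. Such a difference vanishes unless one index, say $i$, has $\delta_i<2w$, and it is then at most $C/(w+\delta_j)$ in absolute value. So $\|\nabla_Y\phi(Y)\|_{\rm F}^2\prec rd/\sqrt w$. Both quantities are deterministically bounded by a power of $d$, and $q$ is arbitrary. Therefore
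\[
 \|\phi(Y)W\phi(Y)-\Psi(Y)\|_{\rm F}^2\prec r^2/\sqrt w .
\]
For $i,j\in\mathcal O$, we have $X_{ij}=y_i\mathbf 1_{i=j}-\sqrt t\,v_i^\top\phi(Y)W\phi(Y)v_j$. It follows that
\[
 \sum_{i,j\in\mathcal O}\Var(X_{ij}\mid Y)\prec tr^2/\sqrt w=2\Upsilon .
\]
Hence \eqref{eq:inner} also holds with $\mathcal O$ in place of $\mathcal I$.

\paragraph{Step 4: bound the remaining pairs.} These have $|y_i|>2+w$ and $|y_j|<2-w$, and the number of such $i$ is $\prec r$. Put $\kappa_i=|y_i|-2$, so that $|y_i-y_j|\ge\kappa_i+\delta_j$. By \eqref{eq:entry}, $|f_j|\prec\sqrt w$.

If $\kappa_i\le1$, then \eqref{eq:entry} gives $|f_i|\prec\sqrt{\kappa_i}$. By \eqref{eq:divided} and \eqref{eq:counts},
\[
 \sum_jc_{ij}^2\prec t^2\kappa_i\sum_j(\kappa_i+\delta_j)^{-2}\prec t^2d .
\]
If $\kappa_i>1$, then $|f_i|\le|y_i|+\E[\|H\|\mid Y]\prec\kappa_i$. So $c_{ij}\prec t$, and the same bound holds. These pairs contribute $\prec t^2rd$ in total.

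Substituting the three estimates into \eqref{eq:blocks} and using $r\le d^{1/7}$,
\[
 \|\nabla D_t(Y)\|_{\rm F}^2\prec rd+d^2\Upsilon^2=rd+r^{10/3}d^{2/3}\le2rd .
\]
Finally, $\|\nabla D_t(Y)\|_{\rm F}\le\E[\|W\|_{\rm F}^2\mid Y]$, whose moments are polynomial in $d$. The exceptional event is therefore negligible in every $L^q$, and the theorem follows. \qed

\end{document}
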